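\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\F}{\mathbb{F}}
\begin{document}

\title{Multiple unicast rates guaranteed by connectivity: the exact region under two-way connectivity and the optimal constant factor for acyclic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ unicast sessions in a network with unit capacity edges, knowing only that pair $i$ is joined by $k_i$ edge-disjoint paths, where $k_1\le\dots\le k_n$. This information cannot guarantee rates $R_1,\dots,R_n$ unless $R_1+\dots+R_i\le k_i$ for every $i$. In acyclic networks this condition is known to be insufficient even for two sessions. We prove that it is sufficient, for every $n$, in all directed networks in which terminal $i$ also has $k_i$ edge-disjoint paths back to its source. The return paths may share edges with all other traffic, and linear codes over any finite field suffice. Under such two-way connectivity, unit rate is therefore guaranteed exactly when the connectivity level is at least $[1~2~\cdots~n]$. The same region is exact for undirected networks, where fractional routing attains it. Without return paths, $R_i+2(R_1+\dots+R_{i-1})\le k_i$ suffices. We construct acyclic networks showing that, even with nonlinear codes, the factor $2$ cannot be replaced by any number below $2-1/n$. We do not determine the full guaranteed region of acyclic networks.
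\end{abstract}

\section{Introduction}
Under network coding, the rate of a multicast session is determined by the max-flow values from the source to the terminals \cite{al,km}. Nothing comparable is known for several unicast sessions, and two sessions already capture the difficulty of the general problem \cite{katw}. Huang and Ramamoorthy \cite{hr11} proposed a more tractable question. If we know only the max-flow $k_i$ of each source-terminal pair, which rates can be promised?

For three unit-rate sessions in a directed acyclic network they proved that the connectivity level $[1~3~3]$ suffices, while $[1~1~3]$ and $[2~2~3]$ do not. They later added $[2~2~4]$ and $[1~2~5]$ to the sufficient levels \cite{hr14}. For two sessions, the interference nulling scheme of Erez and Feder \cite{ef} achieves all rates with $R_1\le k_1$ and $2R_1+R_2\le k_2$. Each unit of the first session thus costs the second at most two paths. The examples in \cite{hr14} show that it can cost $3/2$, although a cut-set argument accounts for only one. Further two-session regions, which use more cut values, appear in \cite{hrdouble,xu}.

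In this work we answer the question completely, for any number of sessions and all rates, when each pair is connected in both directions. The cost of a unit of rate is then exactly one path. We also show that in acyclic networks the worst-case cost tends to two as the number of sessions grows.

The closest precedent for the first result is the two-user deterministic interference channel. There, dedicated output feedback removes the bounds on $2R_1+R_2$ \cite{st,sahai}. Rate-limited feedback is treated in \cite{vsa}, and a symmetric channel with many users in \cite{mtp}. Our setting has arbitrary topology and no dedicated feedback links. A second precedent is combinatorial. If an \emph{entire} digraph is $n$-edge-connected, any $n$ pairs have edge-disjoint paths \cite{shiloach}, and a path can be chosen whose removal lowers the edge-connectivity by at most one \cite{mader}. Our main lemma is a coding counterpart for the connectivities of individual pairs, where the routing statement is false.

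\subsection{Main Contributions}
Write $S_i=R_1+\dots+R_i$ and $S_0=0$, and let $k_1\le\dots\le k_n$.
\begin{itemize}
\item Suppose that each terminal $t_i$, $i\ge2$, has at least $k_{i-1}$ edge-disjoint paths back to its source. Then the guaranteed rates in directed networks are exactly those with $S_i\le k_i$ for all $i$ (Corollary \ref{cor:exact}). More generally, with $\ell_i$ return paths it suffices that $k_i\ge S_i+(S_{i-1}-\ell_i)^+$ for all $i$ (Theorem \ref{thm:main}).
\item For acyclic networks, the condition $k_i\ge R_i+\gamma S_{i-1}$ for all $i$ is insufficient whenever $\gamma<2-1/n$ (Theorem \ref{thm:factor}). Hence $2$ is the least factor that works for all $n$. When successive connectivities at least double, the condition with $\gamma=2$ is asymptotically exact for guarantees that must tolerate a small amount of background traffic (Corollary \ref{cor:robust}).
\item For undirected networks the guaranteed region is again given by $S_i\le k_i$, and fractional routing achieves it (Theorem \ref{thm:undirected}). Coding can beat routing in particular undirected networks \cite{zll}, but it does not improve this guarantee.
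\end{itemize}
Section \ref{sec:pre} fixes the model and Section \ref{sec:routing} treats routing. Section \ref{sec:coding}, which does not depend on Section \ref{sec:routing}, gives the counter-examples and then the code construction. Section \ref{sec:con} states what remains open.

\section{Preliminaries}
\label{sec:pre}
A network is a finite multigraph $G=(V,E)$. It is directed unless stated otherwise, and it may contain cycles. In each time unit an edge accepts one symbol of a finite field $\F$, which it delivers one time unit later. In an undirected network the two directions of an edge share this capacity.

Session $i$ has a source $s_i$, a terminal $t_i\ne s_i$ and a message $X_i$. Messages are uniform and independent. Sessions may share nodes, and sources and terminals may relay. A node sends functions of its own messages and of the symbols it has already received.

A rate vector $R\ge0$ is \emph{achievable} if there are codes over $T$ time units that deliver $T(R_i-o(1))$ symbols of each session $i$ with error probability $o(1)$ as $T\to\infty$. The achievable vectors form a closed set, which is convex by time sharing.

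\begin{definition}
{\it Connectivity and return levels.} Let $\lambda(a,b)$ be the maximum number of edge-disjoint paths from $a$ to $b$. A network has connectivity level $k=[k_1~\cdots~k_n]$ and return level $\ell=[\ell_1~\cdots~\ell_n]$ if $\lambda(s_i,t_i)\ge k_i$ and $\lambda(t_i,s_i)\ge\ell_i$ for all $i$. The levels \emph{guarantee} $R$ if $R$ is achievable in every network with these levels.
\end{definition}

Levels are integer vectors unless stated otherwise. No disjointness is assumed between paths of different sessions, or between forward and return paths.

We specify examples as follows. A \emph{link} is an edge with its own two end nodes, and a \emph{route} is a sequence of links. For each route of session $i$ we add new edges from $s_i$ to the tail of its first link, from the head of each link to the tail of the next, and from the head of its last link to $t_i$. If no two routes of session $i$ share a link, then $\lambda(s_i,t_i)$ is the number of its routes.

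\section{Multiple unicast under routing}
\label{sec:routing}
We first consider undirected networks. For $U\subseteq V$, let $\delta U$ be the set of edges with exactly one end in $U$. Call $U$ a \emph{bond side} if $U$ and $V\setminus U$ are nonempty and induce connected subgraphs. Two sets \emph{cross} if they divide $V$ into four nonempty parts.

\begin{lemma}
\label{lem:paths}
Let $\mathcal U$ be a family of pairwise non-crossing bond sides in a connected undirected graph. Any two distinct nodes $s,t$ are joined by paths $P,P'$, possibly equal, such that $|P\cap\delta U|+|P'\cap\delta U|\le2$ for all $U\in\mathcal U$.
\end{lemma}
\begin{proof}
By taking complements, assume that no member contains $s$. Any two members are then nested or disjoint. Those containing $t$ form a chain $C_1\supset\dots\supset C_r$. Call the others \emph{islands}. An island is contained in or disjoint from each $C_j$. Contract every maximal island to one node.

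The \emph{height} of a node is the number of sets $C_j$ containing it. A path is \emph{monotone} if heights never decrease along it. The nodes of height at most $j$ induce a connected graph. By induction on $j$, every node is therefore reachable from $s$ by a monotone path. Symmetrically, every node has a monotone path to $t$.

Let $w$ be a contracted island, of height $j$. Its complement is connected, so some $s-t$ path avoids $w$. On this path, let $y$ be the first node that equals $t$ or has height above $j$. Let $x$ be the last node before $y$ that equals $s$ or has height below $j$. All nodes between them have height $j$. Replacing the parts before $x$ and after $y$ by monotone paths gives a monotone $s-t$ path that avoids $w$.

Apply the max-flow min-cut theorem to the digraph of monotone steps, with capacity one at the contracted islands and two elsewhere. It gives two monotone $s-t$ paths with no contracted island in common. Each of them uses exactly one edge of each $\delta C_j$.

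Any two nodes of an island are joined, inside it, by a path that meets each smaller island in at most one subpath. This follows by induction: contract the maximal smaller islands, choose a simple path and expand it. Expand our two paths in this way. Every island is then entered at most once in total.
\end{proof}

\begin{theorem}
\label{thm:undirected}
If an undirected network satisfies $\lambda(s_i,t_i)\ge S_i$ for all $i$, then $R$ is achievable by fractional routing.
\end{theorem}
\begin{proof}
By linear programming duality \cite[Ch.~70]{schrijver}, a fractional routing exists if and only if all edge lengths $d\ge0$ satisfy
\begin{equation}
\label{eq:metric}
\sum_e d_e\ \ge\ \sum_i R_i\dist_d(s_i,t_i).
\end{equation}
Let $\rho(U)$ be the largest $S_j$ such that $U$ separates $s_j$ from $t_j$, or $0$ if there is none. For $0\le\theta\le S_n$ put
\[
\Lambda(\theta)=\min\{d\cdot z: z\ge0,\ z(\delta U)\ge\rho(U)-\theta\ \ \forall U\}.
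\]
This function is convex and piecewise linear, with $\Lambda(0)\le\sum_e d_e$ and $\Lambda(S_n)=0$. So (\ref{eq:metric}) follows by integration once we show that $-\Lambda'(\theta)\ge\dist_d(s_i,t_i)$ at each point $\theta\in(S_{i-1},S_i)$ where $\Lambda$ is differentiable.

The dual program maximizes $\sum_U y_U(\rho(U)-\theta)$ over $y\ge0$ with $\sum_{U:e\in\delta U}y_U\le d_e$. Its feasible set does not depend on $\theta$, so every optimal $y$ satisfies $\sum_U y_U=-\Lambda'(\theta)$.

We use the standard uncrossing argument (cf.\ \cite{jain}). Choose an optimal $y$ minimizing $\sum_U y_U|U||V\setminus U|$, and suppose that two sets $U,U'$ in its support cross. Among their four parts let $Q_0$ have the least value of $\rho$. Up to complements, $U=Q_0\cup Q_1$ and $U'=Q_0\cup Q_2$ for two other parts $Q_1,Q_2$. A pair separated by a union is separated by one of its two parts, so $\rho(U)\le\rho(Q_1)$ and $\rho(U')\le\rho(Q_2)$. Move a small equal weight from $U,U'$ to $Q_1,Q_2$. This preserves feasibility and optimality and lowers the minimized sum, a contradiction.

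Let $z$ be primal optimal, and let $G_0$ be the component containing $s_i$ of the graph of edges with $z_e>0$. It contains $t_i$ because $S_i>\theta$. By complementary slackness, $d_e=\sum_{U:e\in\delta U}y_U$ on $G_0$.

Suppose that $y_U>0$ and that $\delta U$ meets $G_0$. Then $z(\delta U)=S_j-\theta$ for a pair $j$ separated by $U$, so $\delta U$ is a minimum $s_j-t_j$ cut for the capacities $z$. Its edges of positive capacity form a minimal separating set. Hence $U\cap V(G_0)$ is a bond side of $G_0$. Lemma \ref{lem:paths} now gives two $s_i-t_i$ paths of total length at most $2\sum_U y_U$, as required.
\end{proof}

This theorem fails for directed networks, whatever the return level. Give session 1 the route $(e_1,e_2)$ and session 2 the routes $(e_1)$ and $(e_2)$. Add any number of edges from $t_i$ to $s_i$. The connectivity level is $[1~2]$. Every $s_1-t_1$ path uses both links and every $s_2-t_2$ path uses at least one, so routing requires $2R_1+R_2\le2$.

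\section{Network coding for $n$ unicast sessions}
\label{sec:coding}
\subsection{Infeasible Instances}
We start with the cut-set obstruction, which return paths cannot remove.

\begin{lemma}
\label{lem:cut}
Let $k_1\le\dots\le k_n$. If $k$ and some return level $\ell$ guarantee $R$, then $S_j\le k_j$ for all $j$. The same holds if $k$ guarantees $R$ in undirected networks.
\end{lemma}
\begin{proof}
Join a node $u$ to a node $v$ by $k_j$ edges. For $i\le j$, join $s_i$ to $u$ and $v$ to $t_i$ by $k_i$ edges each. For $i>j$, join $s_i$ to $t_i$ by $k_i$ edges. In the directed case add $\ell_i$ edges from $t_i$ to $s_i$ for every $i$. Exactly $k_j$ edges leave $\{s_1,\dots,s_j,u\}$, so the cut-set bound gives $S_j\le k_j$.
\end{proof}

We next construct acyclic networks in which the last session loses almost two paths for each unit of rate of session $n-1$. The other sessions carry very little traffic. Their purpose is to keep many links busy, so that interference cannot be blocked on those links.

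Let $n\ge2$ and $m=n-2$. Take a grid $\Gamma=\prod_{j=1}^m\{1,\dots,N_j\}$ with $N$ points; for $m=0$ it is a single point. For each $x\in\Gamma$ create the links $c_x$ and $d_x$, the links $f_{xj}$ and $h_{xj}$ for $0\le j\le m$, and the links $g_{xj}$ for $1\le j\le m$. The routes are as follows.
\begin{itemize}
\item Session $j\le m$ has one route for each grid line in direction $j$. The route visits the points $x$ of the line in increasing order, and at each it traverses $c_x,d_x,f_{xj},g_{xj},h_{xj}$.
\item Session $n-1$ has, for each $x$, the routes $(h_{x0},c_x)$, $(d_x,f_{x0})$, and $(g_{xj})$ for $1\le j\le m$.
\item Session $n$ has, for each $x$, the route $(c_x,d_x)$, and the routes $(f_{xj})$ and $(h_{xj})$ for $0\le j\le m$. It also has $p\ge0$ direct edges from $s_n$ to $t_n$.
\end{itemize}
The network is acyclic: order the points by coordinate sum, and the links at a point as $h_{x0},c_x,d_x$, then the $f_{xj}$, the $g_{xj}$ and the remaining $h_{xj}$. Its max-flow values are
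\[
k_j=\frac{N}{N_j}\ (j\le m),\quad k_{n-1}=nN,\quad k_n=(2n-1)N+p.
\]
For $n=2$ and $p=0$ it is the $[2~3]$ network of \cite{ef,hr11}. The last step of the next proof is in the spirit of the converse of El Gamal and Costa \cite{egc}.

\begin{lemma}
\label{lem:grid}
Every achievable rate vector of this network satisfies
\begin{equation}
\label{eq:grid}
2R_{n-1}+R_n\le k_n+N+2N\sum_{j=1}^m\Big(1-\frac{R_j}{k_j}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Consider a code over $T$ time units. Denote the sequence sent on a link by the name of the link. Divide all entropies by $T\log|\F|$, so that each link has entropy at most $1$. We omit the $o(1)$ terms from Fano's inequality.

Put $A=X_{n-1}$, $B=X_n$ and $W=(X_1,\dots,X_m)$. Let $c,d,f,g,h$ be the collections of all links with the given letter, and let $f_0=(f_{x0})_x$. The routes imply that
\begin{itemize}
\item $c$ is a function of $(h,B,W)$, $d$ is a function of $(c,A)$, and $f$ is a function of $(d,B)$;
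\item for $j\ge1$, $g_{xj}$ is a function of $(f_{xj},A)$, and $h_{xj}$ is a function of $(g_{xj},B)$.
\end{itemize}
Terminal $t_{n-1}$ decodes from $Y=(c,f_0,g)$, which consists of $nN$ links. Terminal $t_n$ decodes from $Z$, which consists of $(d,f,h)$ and the $p$ direct edges. Define
\[
\Delta=\sum_{x\in\Gamma}\sum_{j=1}^m\big(1-H(h_{xj}|A,B)\big).
\]

Fix $j\le m$ and $1\le z\le N_j$. The $k_j$ links $h_{xj}$ with $x_j=z$ meet every directed path from $s_j$ to $t_j$. Given all other messages, they determine what $t_j$ receives. Therefore $R_j\le\sum_{x:x_j=z}H(h_{xj}|A,B)$. Summing over $z$ and $j$ gives
\begin{equation}
\label{eq:delta}
\Delta\le N\sum_{j=1}^m(1-R_j/k_j).
\end{equation}

For $j\ge1$ the functional relations give
\begin{align*}
H(f_{xj}|g_{xj},A)&=H(f_{xj}|A)-H(g_{xj}|A)\\
&\le1-H(g_{xj}|A,B)\le1-H(h_{xj}|A,B),\\
H(g_{xj}|h_{xj},B)&=H(g_{xj}|B)-H(h_{xj}|B)\\
&\le1-H(h_{xj}|A,B).
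\end{align*}
Also, $f_0$ belongs to both $Y$ and $Z$, the pair $(Y,A)$ determines $d$, and $(Z,B,W)$ determines $c$. Hence
\begin{equation}
\label{eq:recover}
H(d,f|Y,A)\le\Delta,\qquad H(Y|Z,B,W)\le\Delta.
\end{equation}

Now we have
\begin{align*}
H(d,f)&=I(A;d,f)+H(d,f|A)\\
&\stackrel{(a)}{\le}N+H(Y|A)+\Delta\\
&\stackrel{(b)}{\le}N+nN-R_{n-1}+\Delta.
\end{align*}
Step (a) uses $I(A;d,f)\le I(A;d,B)=I(A;d|B)\le N$ and (\ref{eq:recover}). Step (b) uses $I(A;Y)\ge R_{n-1}$. Since $h$ consists of $(n-1)N$ links,
\[
H(Z)\le2nN+p-R_{n-1}+\Delta=k_n+N-R_{n-1}+\Delta.
\]
On the other hand, (\ref{eq:recover}) and the independence of the messages give
\[
H(Z|B)\ge H(Y|B,W)-\Delta\ge I(A;Y)-\Delta\ge R_{n-1}-\Delta.
\]
Thus $R_n\le I(B;Z)\le k_n+N-2R_{n-1}+2\Delta$, and (\ref{eq:delta}) completes the proof.
\end{proof}

\begin{theorem}
\label{thm:factor}
For every $n\ge2$ and $\gamma<2-1/n$, there are an acyclic network with max-flow values $k_1\le\dots\le k_n$ and a rate vector $R$ such that
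\[
k_i=R_i+2S_{i-1}\ \ (i<n),\qquad k_n\ge R_n+\gamma S_{n-1},
\]
and $R$ is not achievable by any code. For $n\ge3$ the rates are integers.
\end{theorem}
\begin{proof}
Choose an integer $L\ge3$ with $\gamma\le2-1/n-4/L$. Put $N_j=L^{m-j+1}$, so that $k_j=N/L^{m-j+1}$ for $j\le m$. Define $R_j=k_j-2S_{j-1}$ for $j\le m$. By induction, $S_j\le k_j$ and $R_j\ge(1-2/L)k_j>0$. In particular $S_m\le N/L$. With these first $m$ rates, (\ref{eq:grid}) implies
\begin{equation}
\label{eq:gridL}
2R_{n-1}+R_n\le k_n+N+4(n-2)N/L.
\end{equation}

Take $p=0$, $R_{n-1}=nN-2S_m$ and $R_n=4nN/L$. The left side of (\ref{eq:gridL}) is at least $2nN+4(n-1)N/L$. The right side is $2nN+4(n-2)N/L$. So $R$ is not achievable. Finally $S_{n-1}\le nN$, and hence
\[
k_n-R_n=(2-1/n-4/L)\,nN\ge\gamma S_{n-1}.\qedhere
\]
\end{proof}

\subsection{Feasible Instances}
We serve the sessions one unit-rate stream at a time. Each step sets up an interference-free stream and leaves a smaller linear network for the remaining streams. Protecting the stream normally costs another pair one dimension at its source and one at its terminal. We show that a return path allows these two losses to coincide.

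We use the delay variable $D$ as in \cite{km}, and put $K=\F(D)$. Signals are power series in $D$. A matrix over $K$ is \emph{strictly causal} if all its entries vanish at $D=0$.

\begin{definition}
{\it Linear system.} A linear system on $V$ assigns finitely many input ports and output ports to each node. It has a strictly causal matrix $M$ such that the input signals $U$ and output signals $Y$ satisfy $Y=MU$. A node $x$ chooses its own inputs $U_x$ and observes its own outputs $Y_x$.
\end{definition}

In matrix subscripts, a Greek letter selects one port and a node selects all its ports. Thus $M_{ba}$ maps the inputs of $a$ to the outputs of $b$, and $M_{b\alpha}$ is a column.

\subsubsection{Conversion procedure}
A directed network is a linear system. The input ports of a node are its outgoing edges, its output ports are its incoming edges, and $M=DI$. Two local operations convert a linear system into another one.

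\emph{Relaying.} Each node uses $U_x=U'_x+F_xY_x$, where $F_x$ is a matrix over $\F[D]$. Let $F$ be the block diagonal matrix with blocks $F_x$. Then $Y=\Phi U'$, where
\[
\Phi=(I-MF)^{-1}M.
\]
Since $\det(I-MF)$ equals $1$ at $D=0$, the matrix $\Phi$ exists and is strictly causal.

\emph{Reserving a stream.} After relaying, let $\sigma$ be an input port of $s$ and $\tau$ an output port of $t$ with $\Phi_{\tau\sigma}\ne0$. For each node $x$, let the columns of $B_x$ be a basis of $\{v:\Phi_{\tau x}v=0\}$. Let the rows of $C_x$ be a basis of $\{u:u\Phi_{x\sigma}=0\}$. Clearing denominators, we take both matrices over $\F[D]$.

Each node sets $U'_x=B_xU''_x$ and $Y''_x=C_xY_x$. In addition, $s$ adds a message stream $X$ at port $\sigma$. For all signals $U''$ we then have
\begin{equation}
\label{eq:split}
Y_\tau=\Phi_{\tau\sigma}X,\qquad Y''=M'U'',\quad M'_{ba}=C_b\Phi_{ba}B_a.
\end{equation}
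The function $\Phi_{\tau\sigma}$ is a power of $D$ times an invertible power series. So $t$ recovers $X$ without error and with a fixed delay, however the \emph{residual system} $M'$ is used. The matrix $M'$ is strictly causal, and $X$ does not appear in its outputs. The procedure can therefore be repeated.

We will use the identity
\begin{equation}
\label{eq:border}
\rk M'_{ba}=\rk Q_{ba}-\rk\Phi_{\tau a}-\rk\Phi_{b\sigma},
\end{equation}
where
\[
Q_{ba}=\begin{bmatrix}\Phi_{ba}&\Phi_{b\sigma}\\ \Phi_{\tau a}&0\end{bmatrix}.
\]
To check it, change bases so that each of the two border vectors is zero or a coordinate vector. A nonzero border clears one row or one column of $\Phi_{ba}$, and the remaining block is equivalent to $C_b\Phi_{ba}B_a$.

\subsubsection{Code assignment procedure}
We now regard the entries of the blocks $F_x$ as independent indeterminates over $K$.

\begin{definition}
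{\it Rank connectivity.} For distinct nodes $a,b$ of a linear system, $r(a,b)$ is the rank of $\Phi_{ba}$ over the field $K(F)$.
\end{definition}

Substituting elements of $\F[D]$ for the indeterminates cannot increase a rank. Since $\F[D]$ is infinite, some substitution keeps any finite list of nonzero minors nonzero, and so preserves any finite list of ranks.

In the original network $r(a,b)\ge\lambda(a,b)$. Indeed, forwarding along $\lambda(a,b)$ edge-disjoint paths gives $\Phi_{ba}$ a diagonal submatrix of that size, with powers of $D$ on its diagonal.

\begin{lemma}
\label{lem:reserve}
If $r(s,t)\ge1$, one can relay and then reserve a stream from $s$ to $t$ so that the rank connectivity $r'$ of the residual system satisfies, simultaneously for all $a\ne b$,
\begin{itemize}
\item[(i)] $r'(a,b)\ge r(a,b)-2$;
\item[(ii)] $r'(a,b)\ge r(a,b)-1$ if $(a,b)=(s,t)$;
\item[(iii)] $r'(a,b)\ge r(a,b)-1$ if $r(b,a)\ge1$.
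\end{itemize}
\end{lemma}
\begin{proof}
Choose an input port $\sigma$ of $s$ and an output port $\tau$ of $t$ with $\Phi_{\tau\sigma}\ne0$ in $K(F)$. There is a polynomial substitution that keeps this entry nonzero and preserves the three ranks on the right side of (\ref{eq:border}) for all pairs. We have $r'(a,b)\ge\rk M'_{ba}$. It therefore suffices to bound the right side of (\ref{eq:border}) over $K(F)$.

Claim (i) follows from $\rk Q_{ba}\ge\rk\Phi_{ba}$. For (ii), the borders of $Q_{ts}$ repeat a column and a row of $\Phi_{ts}$. Subtracting these leaves a block diagonal matrix with blocks $\Phi_{ts}$ and $-\Phi_{\tau\sigma}$. Hence $\rk Q_{ts}=r(s,t)+1$.

For (iii), suppose that $r(b,a)\ge1$ and that the right side of (\ref{eq:border}) equals $r(a,b)-2$. Then
\begin{equation}
\label{eq:bad}
\Phi_{\tau a}\ne0,\qquad\Phi_{b\sigma}\ne0,\qquad\rk Q_{ba}=\rk\Phi_{ba}.
\end{equation}
If $\alpha$ is an input port and $\beta$ an output port of the same node, formal differentiation of $(I-MF)^{-1}M$ gives
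\begin{equation}
\label{eq:deriv}
\frac{\partial\Phi_{\mu\nu}}{\partial F_{\alpha\beta}}=\Phi_{\mu\alpha}\Phi_{\beta\nu}.
\end{equation}
This holds in every characteristic.

We first show that $a$ hears the stream. Since $\Phi_{ab}\ne0$ and $\Phi_{b\sigma}\ne0$, node $b$ has ports $\alpha',\beta'$ with $\Phi_{a\alpha'}\ne0$ and $\Phi_{\beta'\sigma}\ne0$. By (\ref{eq:deriv}), the derivative of $\Phi_{a\sigma}$ with respect to $F_{\alpha'\beta'}$ is nonzero. Therefore $\Phi_{a\sigma}\ne0$.

We can now choose an input port $\alpha$ and an output port $\beta$, both of node $a$, with $\Phi_{\tau\alpha}\ne0$ and $\Phi_{\beta\sigma}\ne0$. Write $\partial=\partial/\partial F_{\alpha\beta}$. By the rank equality in (\ref{eq:bad}), the last column of $Q_{ba}$ is a combination of its other columns, and the same holds for its last row. So there are a column $\xi$ and a row $\eta$ over $K(F)$ with
\[
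Q_{ba}\begin{bmatrix}\xi\\-1\end{bmatrix}=0,\qquad
\begin{bmatrix}\eta&-1\end{bmatrix}Q_{ba}=0.
\]
Differentiate the first equation and multiply it on the left by $[\eta~~{-1}]$. The second equation removes the term containing $\partial\xi$, and we obtain
\begin{align*}
0&=\eta(\partial\Phi_{ba})\xi-\eta\,\partial\Phi_{b\sigma}-(\partial\Phi_{\tau a})\xi\\
&\stackrel{(a)}{=}(\eta\Phi_{b\alpha})(\Phi_{\beta a}\xi)-(\eta\Phi_{b\alpha})\Phi_{\beta\sigma}-\Phi_{\tau\alpha}(\Phi_{\beta a}\xi)\\
&\stackrel{(b)}{=}-\Phi_{\tau\alpha}\Phi_{\beta\sigma}.
\end{align*}
Step (a) is (\ref{eq:deriv}). Step (b) holds because $\eta\Phi_{ba}=\Phi_{\tau a}$ and $\alpha$ is a port of $a$, so that $\eta\Phi_{b\alpha}=\Phi_{\tau\alpha}$. The last expression is nonzero, which is a contradiction.
\end{proof}

\begin{theorem}
\label{thm:main}
Let a directed network have connectivity level $k$ and return level $\ell$. Then every rate vector with
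\begin{equation}
\label{eq:main}
k_i\ \ge\ S_i+(S_{i-1}-\ell_i)^+\qquad(1\le i\le n)
\end{equation}
is achievable by linear codes over any finite field. For integer rates there is a time-invariant linear code with zero error and fixed decoding delay.
\end{theorem}
\begin{proof}
First let the rates be integers, and discard sessions of rate zero. Use Lemma \ref{lem:reserve} to reserve $R_1$ streams for session 1, then $R_2$ streams for session 2, and so on. Assume that the sessions before $i$ have been served. We claim that after the first $j$ reservations, for $0\le j\le S_{i-1}$,
\begin{equation}
\label{eq:inv}
r(s_i,t_i)\ge k_i-j-(j-\ell_i)^+,\quad r(t_i,s_i)\ge\ell_i-j.
\end{equation}
This holds for $j=0$. Suppose that it holds for some $j<S_{i-1}$. By (\ref{eq:main}) we have $r(s_i,t_i)\ge R_i\ge1$. So by (iii) the next reservation lowers $r(t_i,s_i)$ by at most one. If $j<\ell_i$, then $r(t_i,s_i)\ge1$, and by (iii) the reservation lowers $r(s_i,t_i)$ by at most one. Otherwise it lowers $r(s_i,t_i)$ by at most two, by (i). This proves (\ref{eq:inv}).

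When the turn of session $i$ comes, we thus have $r(s_i,t_i)\ge R_i$. By (ii), all its $R_i$ streams can be reserved. By (\ref{eq:split}), later steps do not disturb earlier streams. Every operation is local and causal, and every edge has unit delay, so together the operations define a valid network code.

For rational rates with common denominator $T$, group $T$ time units into one. This simulates a network with $T$ copies of each edge. It has levels $Tk$ and $T\ell$, and the integer case applies to $TR$. Real rates follow by approximation from below, since lowering rates preserves (\ref{eq:main}).
\end{proof}

\begin{corollary}
\label{cor:exact}
Let $k_1\le\dots\le k_n$.
\begin{itemize}
\item[(i)] If $\ell_i\ge k_{i-1}$ for $i\ge2$, then the levels guarantee $R$ if and only if $S_i\le k_i$ for all $i$.
\item[(ii)] If $\ell_i\ge i-1$ for all $i$, then the levels guarantee unit rate if and only if $k_i\ge i$ for all $i$.
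\end{itemize}
\end{corollary}
\begin{proof}
Necessity is Lemma \ref{lem:cut}. For sufficiency, in both cases $S_{i-1}\le\ell_i$, so (\ref{eq:main}) reduces to $S_i\le k_i$.
\end{proof}

For example, the level $[2~2~3]$ fails in an acyclic network \cite{hr11}, whereas even $[1~2~3]$ suffices with return level $[0~1~2]$.

With no return paths, (\ref{eq:main}) becomes
\begin{equation}
\label{eq:two}
k_i\ge R_i+2S_{i-1}\qquad(1\le i\le n).
\end{equation}
This case amounts to repeating the nulling of \cite{ef}. By Theorem \ref{thm:factor}, its factor $2$ is the least that works for every $n$. We close with two further forms of this optimality. The first concerns unit rates.

\begin{corollary}
\label{cor:unit}
For every $\epsilon>0$ there is a nondecreasing level $[k_1~\cdots~k_\nu]$ with $k_\nu\ge(2-\epsilon)\nu$ for which unit rate fails in some acyclic network, although $[k_1~\cdots~k_{\nu-1}]$ guarantees unit rate in all directed networks.
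\end{corollary}
\begin{proof}
Take the instance in the proof of Theorem \ref{thm:factor}, with $n\ge3$. Replace session $i$ by a group of $R_i$ unit-rate sessions of connectivity $k_i$. The level formed by the first $n-1$ groups guarantees unit rate. To see this, choose one session from each group $i$, give it rate $R_i$ using (\ref{eq:two}), and time-share over all choices.

The level formed by all $n$ groups fails, because the sessions of each group can be collocated. Append the sessions of the last group one at a time, and stop at the first level that fails in some acyclic network. Its length is $\nu\le nN(1+4/L)$ and its last entry is $(2n-1)N$. Now take $n$ and $L$ large.
\end{proof}

For the second form, call a finite list of additional sessions a \emph{background} if its own connectivities and rates satisfy (\ref{eq:two}).

\begin{corollary}
\label{cor:robust}
Let $\kappa_1,\dots,\kappa_r>0$ satisfy $\kappa_i\ge2\kappa_{i-1}$ for $i\ge2$. Let $\rho_1,\dots,\rho_r\ge0$ and $u_i=\rho_i+2\sum_{j<i}\rho_j$. For a scale $J>0$, consider $r$ sessions with connectivities $\lceil J\kappa_i\rceil$ and rates $J\rho_i$.
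\begin{itemize}
\item[(i)] If $u_i<\kappa_i$ for all $i$, there is an $\epsilon>0$ such that, for every $J$, these rates are guaranteed together with any background of total rate at most $\epsilon J$.
\item[(ii)] If $u_i>\kappa_i$ for some $i$, then for every $\epsilon>0$ there are arbitrarily large $J$ for which these rates, together with some background of total rate at most $\epsilon J$, fail in an acyclic network.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), list the background first and apply (\ref{eq:two}), with $2\epsilon=\min_i(\kappa_i-u_i)$.

In (ii), the case $i=1$ violates the max-flow bound for large $J$. For $i\ge2$, take the grid network with the numbers $N_j$ and the first $m$ rates from the proof of Theorem \ref{thm:factor}. These $m$ sessions form a background of total rate at most $N/L$. Put $J=nN/\kappa_{i-1}$.

Place the first $i-1$ given sessions at $(s_{n-1},t_{n-1})$ and the $i$th at $(s_n,t_n)$. Give the others their own nodes and edges. Since $J\kappa_i\ge2nN$, we can choose $p\ge0$ with $k_n=\lceil J\kappa_i\rceil$. If the rates were achievable, dividing (\ref{eq:gridL}) by $J$ would give
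\[
u_i\le\kappa_i+\kappa_{i-1}(2/n+4/L).
\]
This is false for large $n$ and $L$. For such values $N/L\le\epsilon J$ also holds.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:con}
For undirected networks, and for directed networks whose return level satisfies $\ell_i\ge k_{i-1}$, we have determined exactly which rates a connectivity level guarantees. For any number of sessions the only obstruction is a common bottleneck. In acyclic networks a unit of rate can cost a better connected session almost two paths, and never needs to cost more than two.

We have not determined the guaranteed region of every connectivity level in acyclic networks. For fixed $n$ our results place the best factor in (\ref{eq:two}) between $2-1/n$ and $2$. We also do not know the smallest return level for which Corollary \ref{cor:exact} holds, and we have not bounded the decoding delay of our codes.

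\end{document}
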